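\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}

\begin{document}

\title{Optimism Suffices for loglog(T) Switching Cost:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit episodic reinforcement learning with few policy switches. \citet{qiao2022} showed that, with $S$ states, $A$ actions, horizon $H$ and $T$ steps, regret $\widetilde O(\sqrt{H^4S^2AT})$ is attainable with deterministic policies and $O(HSA\log\log T)$ switches at times fixed in advance. We give a short, self-contained proof of this result. Our algorithm is optimistic value iteration on a fixed schedule, with a bonus weight that is divided by four after each stage. The analysis has three elementary lemmas. It needs no policy elimination, layerwise exploration, multiplicative model accuracy or covering argument. It also gives more: the regret is $\widetilde O(\sqrt{H^3S^2AT})$ with no lower-order term, and the running time is polynomial.
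\end{abstract}

\section{Introduction}

When a new policy has to be reviewed before it is released, the number of policies that a reinforcement learning (RL) algorithm deploys matters as much as its regret. \citet{bai2019} formalized this as the \emph{switching cost} and obtained $\sqrt T$ regret with a number of switches logarithmic in $T$. \citet{qiao2022} brought the cost down to $O(HSA\log\log T)$ with an algorithm called APEVE, and proved a matching lower bound for deterministic policies.

Their upper bound has many parts. APEVE keeps an exponentially large set of candidate policies and explores twice in each stage. The analysis builds an absorbing MDP, shows that it is learned within a factor $1\pm1/H$, bounds the probability of absorption, and then evaluates all candidates through a covering lemma of \citet{jin2020}. Later algorithms with $\log\log T$ updates keep much of this design. Without a switching constraint, by contrast, one can just play an optimistic policy. This suggests the following question.

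\begin{question}
Can optimism alone, with an elementary analysis, give $\sqrt T$ regret with $O(HSA\log\log T)$ switches at predetermined times?
\end{question}

\begin{table}[t]
\centering\small
\begin{tabular}{|c|c|c|c|c|}
\hline
\textit{Algorithm} & \textit{Regret} & \textit{Switching cost} & \textit{Policies} & \textit{Poly.\ time}\\
\hline
\citet{zhang2020} & $\widetilde O(\sqrt{H^2SAT})$ & $O(H^2SA\log T)$ & deterministic & yes\\
\citet{qiao2022} & $\widetilde O(\sqrt{H^4S^2AT})$ & $O(HSA\log\log T)$ & deterministic & no\\
\citet{zhang2022} & $\widetilde O(\sqrt{H^2SAT})$ & $O(H+\log\log T)$ & stochastic & yes\\
VIFO (Algorithm~\ref{alg}) & $\widetilde O(\sqrt{H^3S^2AT})$ & $O(HSA\log\log T)$ & deterministic & yes\\
\hline
\end{tabular}
\caption{Low-switching algorithms for tabular MDPs. Lower-order regret terms are omitted in the first three rows. The bound in the last row has none.}
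\label{tab}
\end{table}

\noindent\textbf{Our contributions.} The answer is yes.
\begin{itemize}
\item We prove the main guarantee of \citet[Theorem~4.1]{qiao2022} in a stronger form (Theorem~\ref{thm:main}), using a simpler algorithm, \emph{Value Iteration with Fading Optimism} (VIFO). The only outside tools are the Chernoff bound and the maximal inequality for nonnegative supermartingales.
\item The original theorem is phrased for APEVE. For readers who want that literal statement, Appendix~\ref{app:apeve} gives a separate short proof of it. Nothing else in the paper depends on that appendix.
\end{itemize}

\noindent\textbf{Related work.} Table~\ref{tab} lists the nearest results. The closest successor to APEVE is the algorithm of \citet{zhang2022}, which runs in polynomial time and whose leading regret term is minimax optimal up to logarithms, hence better than ours. It deploys stochastic policies. Its proof retains the absorbing state, multiplicative accuracy and elimination, and adds an experimental design step. \citet{qian2024} and \citet{hu2026} obtain $\sqrt T$ regret with $O(H\log\log T)$ calls to an estimation oracle. They work layer by layer with truncated occupancy measures and draw a new policy from a mixture in every episode. Schedules with $\log\log T$ stages come from the bandit literature \citep{cesa2013,perchet2016,gao2019}.

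\noindent\textbf{A remark on technical novelty.} Several ingredients are borrowed. Rewarding the agent for leaving the known part of the model goes back to \citet{kearns2002} and \citet{brafman2002}. Kernels made of entrywise lower confidence bounds appear, for example, in \citet{tarbouriech2020} and \citet{zhang2026}. Lemma~\ref{lem:stage} adapts the split into a burn-in phase and a stable phase from the coverability analysis of \citet{xie2023}. It also uses the square-root telescoping of \citet{jaksch2010}, and weights that resemble inverse gap weighting \citep{abe1999,foster2020}.

Two steps are, to our knowledge, new. The first is that shrinking the bonus weight does the job of elimination. The second is to charge the burn-in to the current optimistic excess instead of to a constant, so that it can be absorbed after $8HSA$ policies, however long each one is run.

\section{Problem Setup}

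\noindent\textbf{Episodic reinforcement learning.} The setting is that of \citet{qiao2022}. An MDP has $S$ states, $A$ actions, horizon $H$ and a fixed initial state $s_1$. We write $x=(h,s,a)$ for a step, state and action, so there are $HSA$ triples $x$. The reward $r(x)\in[0,1]$ is known, and the law $P(\cdot|x)$ of the next state is unknown. All policies are deterministic maps from pairs $(h,s)$ to actions. Let $d^\pi(x)$ be the probability that an episode under $\pi$ visits $x$, so that $\sum_xd^\pi(x)=H$. The value and the gap of $\pi$ are
\[
V^\pi=\sum_xd^\pi(x)r(x),\qquad \Delta(\pi)=\max_{\pi'}V^{\pi'}-V^\pi\in[0,H].
\]

\noindent\textbf{Regret and switching cost.} The agent plays $K\ge16$ episodes, or $T=KH$ steps, and uses the policy $\pi^{(t)}$ in episode $t$. Its regret is $\sum_{t=1}^K\Delta(\pi^{(t)})$. Its global switching cost is the number of $t<K$ with $\pi^{(t)}\ne\pi^{(t+1)}$. For a failure probability $\delta\in(0,1)$ we put
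\[
\iota=\log(2HAK/\delta),\qquad \ell=\log(2HS^2AK/\delta).
\]

\section{Algorithm and Explanation}

\noindent\textbf{The schedule.} A \emph{block} is a run of episodes under one policy, and a \emph{stage} consists of $m=8HSA$ blocks. Stages count down, $k=M,M-1,\dots,0$. Stage $k$ has block length $n_k=\lceil\tau_k\rceil$ and bonus weight $\lambda_k$, where
\[
\tau_k=\frac{2K}{m}\,2^{-(3/2)^k},\qquad \lambda_k=4^kH,\qquad M=\min\{k\ge0:\tau_k\le1\}.
\]
Since $mn_0\ge K$, the schedule has room for all $K$ episodes. We stop as soon as they have been played.

\begin{algorithm}[h]
\caption{Value Iteration with Fading Optimism (VIFO)}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize}: $L(s'|x)=0$ for all $x,s'$. Throughout, $b(x)$ denotes $1-\sum_{s'}L(s'|x)$.
\FOR{$k=M,M-1,\dots,0$ and, within each $k$, $j=1,\dots,m$}
\STATE Set $U_{H+1}=0$ and, for $h=H,\dots,1$, writing $x=(h,s,a)$,
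\[
U_h(s)=\max_a\Big\{r(x)+2\lambda_kb(x)+\sum_{s'}L(s'|x)U_{h+1}(s')\Big\}.
\]
\STATE Run a policy that attains these maxima for $n_k$ episodes.
\STATE For each $x$ visited $N(x)\ge1$ times so far, with empirical next-state law $\widehat p(\cdot|x)$, set
\[
L(s'|x)\leftarrow\max\Big\{L(s'|x),\ \widehat p(s'|x)-\sqrt{2\ell\,\widehat p(s'|x)/N(x)}\Big\}\quad\text{for all }s'.
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{The bonus.} The kernel $L$ is an entrywise lower confidence bound on $P$. Thus $b(x)$ is the probability mass at $x$ whose destination is still unknown, and the agent is paid for meeting it.

\noindent\textbf{Why the weight fades.} With a constant weight, a poor policy whose bonus almost cancels its gap could be passed over while blocks are short, and then be selected for a long block. Fading prevents this. We will show that, at the end of a stage, the bonus of every policy is at most a constant times its gap, plus a small error. Once the weight is divided by four, only policies whose gap is below that error can be selected.

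\section{Main Results of VIFO}

\begin{theorem}[Regret and switching cost of Algorithm~\ref{alg}]\label{thm:main}
Algorithm~\ref{alg} uses deterministic policies and switches $O(HSA\log\log T)$ times, only at times that are determined in advance by $H,S,A,K$. With probability at least $1-\delta$, its regret is
\[
O\big(\sqrt{H^4S^2AK\iota}\big)=\widetilde O\big(\sqrt{H^3S^2AT}\big).
\]
\end{theorem}

\noindent\textbf{Comparison with APEVE.} Under the same assumptions and with the same switching guarantee, Theorem~4.1 of \citet{qiao2022} gives the regret bound
\begin{equation}\label{eq:old}
O\big(\sqrt{H^5S^2AK\iota}\,\log\log K+S^3A^2H^5K^{1/4}\iota\big).
\end{equation}
Theorem~\ref{thm:main} implies this bound for all values of the parameters. It removes the second term and saves a factor $\sqrt H\log\log K$ in the first.

\noindent\textbf{Computational efficiency.} Apart from counting transitions, VIFO performs $O(HS^2A)$ arithmetic operations per block.

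\noindent\textbf{Adaptivity.} VIFO reads its data after every block, while APEVE needs to do so only $O(H\log\log T)$ times. That property is not part of the theorem reproved here, and VIFO does not share it.

\section{Proof Overview}\label{sec:proof}

This section states three lemmas and derives Theorem~\ref{thm:main} from them in full. The lemmas are proved in Appendix~\ref{app:proofs}.

\noindent\textbf{Upper bound for switching cost.} The policy changes only between blocks, and the block lengths do not depend on the data. As $\tau_k\le K2^{-(3/2)^k}$, we have $M\le\lceil\log_{3/2}\log_2K\rceil$. Hence there are at most $m(M+1)=O(HSA\log\log T)$ blocks.

\noindent\textbf{Regret analysis.} Let $D(x)$ be the sum of $d^{\pi^{(t)}}(x)$ over the episodes played so far. Concentration is used only in the following lemma.

\begin{lemma}\label{lem:good}
With probability at least $1-\delta$, at the start and end of every block, $0\le L\le P$ entrywise and $b(x)^2D(x)\le6S\ell$ for all $x$.
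\end{lemma}

We work on this event for the rest of the section.

\subsection{One block: what optimism guarantees}

Given the current $L$, imagine running $\pi$ in the true MDP and independently \emph{flagging} each transition $(x,s')$ that occurs with probability $1-L(s'|x)/P(s'|x)$. Let $w(\pi)$ be the probability that the episode contains a flag. With $\lambda$ the weight of the current stage, define the \emph{excess}
\[
E=\max_\pi\{\lambda w(\pi)-\Delta(\pi)\}.
\]
Taking $\pi$ optimal shows that $E\ge0$.

\begin{lemma}\label{lem:flag}
For every $\pi$, the number $w(\pi)$ never increases as the algorithm runs, and
\begin{equation}\label{eq:sandwich}
\max_xd^\pi(x)b(x)\le w(\pi)\le\sum_xd^\pi(x)b(x).
\end{equation}
At the start of each block, the selected policy $\widehat\pi$ satisfies
\begin{equation}\label{eq:opt}
E+\Delta(\widehat\pi)\le2\lambda w(\widehat\pi).
\end{equation}
\end{lemma}

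\subsection{One stage: the excess becomes small}

\begin{lemma}\label{lem:stage}
If stage $k$ is completed, then at its end $E\le\epsilon_k:=11\lambda_k\sqrt{HS\ell/n_k}$.
\end{lemma}

The proof is a double count. By \eqref{eq:sandwich} and \eqref{eq:opt}, each block spreads a charge of at least $1/2$ over the triples. Each triple receives at most $2$, plus a term proportional to $1/(E\sqrt{n_k})$. There are eight times as many blocks as triples, so $E\sqrt{n_k}$ cannot be large.

\subsection{Put everything together}

\begin{proof}[Proof of the regret bound in Theorem~\ref{thm:main}]
Let $\pi$ be selected in a stage $k<M$, and let $w$ be evaluated at the end of the preceding stage $k+1$. By \eqref{eq:opt}, the monotonicity of $w$, and Lemma~\ref{lem:stage},
\[
\Delta(\pi)\le2\lambda_kw(\pi)=\tfrac12\lambda_{k+1}w(\pi)\le\tfrac12\big(\epsilon_{k+1}+\Delta(\pi)\big).
\]
Hence $\Delta(\pi)\le\epsilon_{k+1}$. Since $\tau_k>1$ we have $n_k\le2\tau_k$, so the regret of stage $k$ is at most
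\[
mn_k\epsilon_{k+1}\le88\cdot4^k\,m\sqrt{H^3S\ell}\,\frac{\tau_k}{\sqrt{\tau_{k+1}}}
=352\cdot4^k\,2^{-(3/2)^k/4}\sqrt{H^4S^2AK\ell}.
\]
The series $\sum_{k\ge0}4^k2^{-(3/2)^k/4}$ converges. Stage $M$ has $n_M=1$, so its regret is at most $H\min\{m,K\}\le H\sqrt{mK}$. The total is therefore $O(\sqrt{H^4S^2AK\ell})$. Finally, if $S\le K$ then $\ell\le3\iota$. If $S>K$, the regret is at most $HK\le HS$, which is also within the stated bound.
\end{proof}

\section{Conclusion and Future Works}

Optimistic value iteration attains $\sqrt T$ regret with $O(HSA\log\log T)$ scheduled switches, provided that its bonus weight decreases from stage to stage. Up to logarithms, our regret bound is a factor $\sqrt{HS}$ above the minimax rate. We leave open whether a variance-aware fading bonus closes this gap with a similarly short proof, and whether the argument extends to function approximation.

\appendix

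\section{Technical lemmas}

Both facts are standard. We include their proofs for completeness.

\begin{lemma}\label{lem:bin}
If $\widehat p$ is the mean of $n$ independent Bernoulli$(p)$ variables, then $\mathbb P\big[\widehat p-\sqrt{2\ell\widehat p/n}>p\big]\le e^{-\ell}$.
\end{lemma}

\begin{proof}
If the event is nonempty, let $y$ be the smallest value of $\widehat p$ in it. The Chernoff bound gives $\mathbb P[\widehat p\ge y]\le e^{-n\,\mathrm{kl}(y,p)}$, and $\mathrm{kl}(y,p)=\int_p^y\frac{y-z}{z(1-z)}\,dz\ge\frac{(y-p)^2}{2y}>\ell/n$.
\end{proof}

\begin{lemma}[Lemma F.4 of \citet{dann2017}]\label{lem:count}
Let $X_t\in\{0,1\}$ have conditional mean $p_t$ given the past. With probability at least $1-e^{-\ell}$, we have $\sum_{t\le n}p_t\le2\sum_{t\le n}X_t+2\ell$ for all $n$.
\end{lemma}

\begin{proof}
The conditional mean of $e^{-X_t}$ is $1-(1-1/e)p_t\le e^{-p_t/2}$. So $\exp\sum_{t\le n}(p_t/2-X_t)$ is a nonnegative supermartingale starting at $1$. The probability that it ever exceeds $e^\ell$ is at most $e^{-\ell}$.
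\end{proof}

\section{Proof of lemmas regarding VIFO (Algorithm~\ref{alg})}\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:good}]
For each $x$, generate the next states at successive visits to $x$ from an i.i.d.\ sequence with law $P(\cdot|x)$. Apply Lemma~\ref{lem:bin} for each $x$, each $s'$ and each prefix length $n\le K$. Apply Lemma~\ref{lem:count} to the visits to each $x$. The total failure probability is at most $(HS^2AK+HSA)e^{-\ell}\le\delta$. Otherwise $0\le L\le P$ and $D(x)\le2N(x)+2\ell$ at all times. In particular $0\le b(x)\le1$. If $N(x)\ge1$, the update rule and Cauchy--Schwarz give
\[
b(x)\le\sum_{s'}\sqrt{2\ell\,\widehat p(s'|x)/N(x)}\le\sqrt{2S\ell/N(x)}.
\]
So $b(x)^2N(x)\le2S\ell$ in all cases, and $b(x)^2D(x)\le4S\ell+2\ell\le6S\ell$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:flag}]
The entries of $L$ only increase, so the flag probabilities, and with them $w(\pi)$, only decrease. Given the past, a step taken at $x$ moves to $s'$ unflagged with probability $L(s'|x)$, and is flagged with probability $b(x)$. Thus a flag occurs at $x$ with probability $d^\pi(x)b(x)$. Since $w(\pi)$ is the probability of the union of these events, \eqref{eq:sandwich} follows.

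Let $U^\pi$ be the value of $\pi$ for the kernel $L$ and the reward $r+2\lambda b$. Value iteration selects a maximizer $\widehat\pi$ of $U^\pi$. By the previous paragraph, $U^\pi$ is the expected payoff when we collect the rewards $r$ as usual but, after the first flagged step, receive $2\lambda$ and stop. A flagged episode thereby gains $2\lambda$ and forfeits between $0$ and $H\le\lambda$. Other episodes are unaffected. Hence, for every $\pi$,
\[
V^\pi+\lambda w(\pi)\le U^\pi\le U^{\widehat\pi}\le V^{\widehat\pi}+2\lambda w(\widehat\pi).
\]
Subtracting the optimal value and maximizing over $\pi$ gives \eqref{eq:opt}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:stage}]
Write $\lambda=\lambda_k$ and $n=n_k$. Let $\pi_j$ be the policy of block $j$ of the stage, and let $\Delta_j=\Delta(\pi_j)$. Let $b_j,w_j,E_j$ be the values at the start of block $j$, with $j=m+1$ meaning the end of the stage. By Lemma~\ref{lem:flag}, $E_1\ge\dots\ge E_{m+1}=E$, and we may assume $E>0$. Define discounted occupancies and charges by
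\[
q_j(x)=\frac{E_j}{E_j+\Delta_j}\,d^{\pi_j}(x),\qquad u_j(x)=\frac{\lambda\,q_j(x)\,b_j(x)}{E_j}.
\]

\emph{Each block gives at least $1/2$.} By \eqref{eq:sandwich} and \eqref{eq:opt},
\begin{equation}\label{eq:give}
\sum_xu_j(x)\ge\frac{\lambda w_j(\pi_j)}{E_j+\Delta_j}\ge\frac12.
\end{equation}

\emph{Each triple receives little.} Fix $x$, drop it from the notation, and put $Z_j=\sum_{i<j}q_i$. We claim that
\begin{equation}\label{eq:take}
\sum_{j=1}^mu_j\le2+\frac{3\lambda}{E}\sqrt{\frac{6S\ell}{n}}\sqrt{Z_{m+1}}.
\end{equation}
This is clear if all $q_j$ vanish. Otherwise the first nonzero $q_j$ exceeds $Z_j=0$, so there is a last index $J\le m$ with $q_J>Z_J$.

Let $j\le J$. By \eqref{eq:sandwich} and the definition of $E_j$, we have $\lambda d^{\pi_J}b_j\le\lambda w_j(\pi_J)\le E_j+\Delta_J$. Since $E_J\le E_j$, it follows that
\[
\lambda q_Jb_j\le E_J\,\frac{E_j+\Delta_J}{E_J+\Delta_J}\le E_j.
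\]
Therefore $u_j\le q_j/q_J$, and $\sum_{j\le J}u_j\le(Z_J+q_J)/q_J\le2$.

Let $j>J$. Then $Z_j>0$ and $Z_{j+1}\le2Z_j$. At the start of block $j$ we have $D\ge nZ_j$, because $q_i\le d^{\pi_i}$. So Lemma~\ref{lem:good} gives
\[
u_j\le\frac\lambda E\sqrt{\frac{6S\ell}{n}}\;\frac{Z_{j+1}-Z_j}{\sqrt{Z_j}}
\le\frac{3\lambda}E\sqrt{\frac{6S\ell}{n}}\,\big(\sqrt{Z_{j+1}}-\sqrt{Z_j}\big).
\]
These terms telescope, which proves \eqref{eq:take}.

\emph{Comparing the totals.} There are $m/8$ triples, and $\sum_xZ_{m+1}(x)\le mH$. By Cauchy--Schwarz, $\sum_x\sqrt{Z_{m+1}(x)}\le m\sqrt{H/8}$. Summing \eqref{eq:give} over $j$ and \eqref{eq:take} over $x$ yields
\[
\frac m2\le\frac m4+\frac{3\lambda m}{E}\sqrt{\frac{3HS\ell}{4n}}.
\]
Hence $E\le6\sqrt3\,\lambda\sqrt{HS\ell/n}\le\epsilon_k$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\section{A direct proof for APEVE itself}\label{app:apeve}

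This appendix is independent of the rest of the paper. It keeps the multiplicative comparison and the elimination step of \citet{qiao2022}. The change is to expand the estimation error along the \emph{estimated} occupancies and the \emph{true} value function. One identity then replaces both the analysis of the absorption probability and the covering lemma.

\noindent\textbf{The algorithm.} Stage $k=1,2,\dots$ of APEVE has $2T^{(k)}$ episodes, where $T^{(k)}=K^{1-2^{-k}}$ and the last stage is shortened to make the total $K$. Put $n=T^{(k)}/(HSA)$. As in the original, we ignore the rounding of $n$. Ties are broken by a fixed rule. The set $\phi$ of surviving policies initially contains all policies. Each stage gathers counts $N_1,N_2$ and forms
\[
\mathcal F=\{(x,s'):N_1(x,s')\le6H^2\iota\},\qquad
P_i(s'|x)=\frac{N_i(x,s')}{N_i(x)}\,\mathbf 1\{(x,s')\notin\mathcal F\},
\]
with $0/0=0$. Missing mass ends the episode. Let $d_i^\pi$ be the occupancy under $P_i$, and $\widehat V^\pi$ the value under $P_2$. A stage has three steps.
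\begin{enumerate}
\item For $h=1,\dots,H$ and each $x$ in layer $h$, run $\pi_x=\arg\max_{\pi\in\phi}d_1^\pi(x)$ for $n$ episodes. This choice involves only earlier layers of $P_1$. The $SAn$ episodes of layer $h$ supply the counts $N_1$ in that layer.
\item Run every $\pi_x$ for $n$ more episodes. These $HSAn$ episodes supply $N_2$.
\item Remove from $\phi$ each $\pi$ with $\widehat V^\pi\le\max_{\pi'\in\phi}\widehat V^{\pi'}-2\eta_k$, where $\eta_k=C\big(\sqrt{H^4S\iota/n}+H^4S^2A\iota/n\big)$.
\end{enumerate}

\begin{theorem}[Theorem 4.1 of \citet{qiao2022}]
For a large enough absolute constant $C$, the regret of APEVE is bounded by \eqref{eq:old} with probability at least $1-\delta$. It switches $O(HSA\log\log T)$ times, at predetermined times.
\end{theorem}

We use two standard inequalities, and write $\lesssim$ for inequality up to an absolute constant.
\begin{itemize}
\item[(a)] (Chernoff) If $Z$ is a sum of independent Bernoulli variables and $\mu=\mathbb EZ$, then $|\sqrt Z-\sqrt\mu|\le\sqrt\iota$ with probability at least $1-2e^{-\iota}$. Indeed, the Chernoff exponent $z\log(z/\mu)-z+\mu$ is at least $(\sqrt z-\sqrt\mu)^2$.
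\item[(b)] (Azuma--Hoeffding) If $Y_t$ are martingale differences with predictable bounds $|Y_t|\le c_t$, then $\mathbb P\big[|\sum Y_t|\ge y,\ \sum c_t^2\le v\big]\le2e^{-y^2/(2v)}$ for all $y,v>0$.
\end{itemize}

\begin{proof}
There are at most $\lceil\log_2\log_2K\rceil$ stages, since $2K^{1-2^{-k}}\ge K$ once $2^k\ge\log_2K$. Each has $2HSA$ blocks of fixed length, which gives the switching claim. For the regret we may assume $K\ge49S^4$, since otherwise $HK\lesssim HS^3K^{1/4}$. We claim that in each stage, with probability at least $1-7S^2\delta/K$,
\begin{equation}\label{eq:unif}
|V^\pi-\widehat V^\pi|<\eta_k\quad\text{for all }\pi\in\phi.
\end{equation}
As $7S^2/K\le1/\sqrt K$, this then holds in all stages with probability at least $1-\delta$. In that case an optimal policy always survives, and every survivor of stage $k$ has gap at most $4\eta_k$. The regret is then at most $2H\sqrt K+\sum_{k\ge2}8T^{(k)}\eta_{k-1}$. This gives \eqref{eq:old}, because $T^{(k)}/\sqrt{T^{(k-1)}}\le\sqrt K$ and $T^{(k)}/T^{(k-1)}\le K^{2^{-k}}$.

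It remains to prove \eqref{eq:unif}. For $H=1$ the two values coincide, so let $H\ge2$.

\emph{Coverage.} Apply (a) to each $N_i(x)$ and $N_i(x,s')$, conditionally on the history before the episodes that supply it. Apply it again to $N_i(x,s')$, conditionally also on $N_i(x)$, to get
\begin{equation}\label{eq:root}
\big|\sqrt{N_i(x,s')}-\sqrt{N_i(x)P(s'|x)}\big|\le\sqrt\iota.
\end{equation}
There are at most $6HS^2A$ such bounds, so all hold with probability at least $1-6S^2\delta/K$. Suppose that they do. Step 2 reruns the policies of Step 1, so the mean of $N_2(x,s')$ is at least that of $N_1(x,s')$. Outside $\mathcal F$ we therefore have $\sqrt{N_i(x,s')}\ge(\sqrt6H-2)\sqrt\iota\ge H\sqrt\iota$ for $i=1,2$. Dividing \eqref{eq:root} by $\sqrt{N_i(x,s')}$ gives $|1-\sqrt{P/P_i}|\le1/H$ outside $\mathcal F$. So for a path that avoids $\mathcal F$, the ratio of its probabilities under $P$ and $P_i$ lies in $[1/16,e^2]$. Consequently, for $\pi\in\phi$ and $i=1,2$,
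\begin{equation}\label{eq:cover}
d_2^\pi(x)\lesssim d_1^\pi(x)\le d_1^{\pi_x}(x)\lesssim d^{\pi_x}(x)\lesssim\frac{N_i(x)+\iota}{n}.
\end{equation}
The last step holds because the mean of $N_i(x)$ is at least $nd^{\pi_x}(x)$.

\emph{The error.} Let $V^\pi_{h+1}(s')\in[0,H]$ be the true value of $\pi$ from state $s'$ at step $h+1$. Telescoping the Bellman equations gives
\[
V^\pi-\widehat V^\pi=\sum_{x=(h,s,a)}\sum_{s'}d_2^\pi(x)\,\big(P(s'|x)-P_2(s'|x)\big)\,V^\pi_{h+1}(s').
\]
On $\mathcal F$ we have $P_2=0$, and \eqref{eq:root} and \eqref{eq:cover} with $i=1$ give $d_2^\pi(x)P(s'|x)\lesssim H^2\iota/n$. A deterministic policy uses at most $HS$ triples, so the terms in $\mathcal F$ total $O(H^4S^2\iota/n)$.

Put $f_x(s')=V^\pi_{h+1}(s')\mathbf 1\{(x,s')\notin\mathcal F\}$. If $f_x\not\equiv0$, then $N_2(x)\ge\iota$, and so $d_2^\pi(x)/N_2(x)\lesssim1/n$ by \eqref{eq:cover}. The terms outside $\mathcal F$ equal the sum, over the transitions $(x,s')$ observed in Step 2, of
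\[
\frac{d_2^\pi(x)}{N_2(x)}\Big(\sum_{s''}P(s''|x)f_x(s'')-f_x(s')\Big).
\]
Condition on everything before Step 2, and reveal its transitions one at a time: all those of layer $1$, then all those of layer $2$, and so on. Both $d_2^\pi(x)$ and $N_2(x)$ are determined by the layers before that of $x$. The summands are thus martingale differences with predictable bounds $H\,\mathbf 1\{f_x\not\equiv0\}\,d_2^\pi(x)/N_2(x)$. On the event above, the squares of these bounds sum to
\[
H^2\sum_{x:f_x\not\equiv0}\frac{d_2^\pi(x)^2}{N_2(x)}\lesssim\frac{H^2}{n}\sum_xd_2^\pi(x)\le\frac{H^3}{n}.
\]
Apply (b) with $v$ a constant multiple of $H^3/n$ and $y=\sqrt{2vHS\iota}$. The sum is then $O(\sqrt{H^4S\iota/n})$ for all $\pi\in\phi$, except with probability $2A^{HS}e^{-HS\iota}\le\delta/K$. This proves \eqref{eq:unif}.
\end{proof}

\end{document}
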